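# WHEN ASSIGNMENTS COUNT AS OUTCOMES: BLIND FOLLOW-UP AND FINITE LIBRARIES IN NETWORK EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A budgeted network experiment can choose whom to measure after seeing whom it has treated. We determine what this coordination is worth. Call follow-up *blind* if the set of measured units is independent of the treatment assignment. For every network, exposure contrast, and moment order $q\ge2$, the minimax risk with $m$ blind measurements equals, up to universal constants, the minimax risk when all outcomes are measured but the design uses only $m$ assignments. On networks of degeneracy at most $k$, the largest factor lost through blindness has order $k$ for Direct effects and $2^k$ for Global and spillover effects. The known sparse-network frontiers $B^{-1}+\Psi_c(G)$ are therefore attainable with $B$ measurements and no coordination. On the same networks, designs that mix $K$ supports of size at most $B$ have the frontier $\min\{1,\ B^{-1}+n/(KB)+\Psi_c(G)\}$. All lower bounds cover arbitrary estimators.

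## 1 INTRODUCTION

Suppose an information campaign is randomized over a friendship network of $n$ households, and an outside firm is hired to survey $B$ of them. The firm draws its list without being told the assignment. Some visits will reach households whose exposure is irrelevant to the effect under study. The experimenter can limit this waste by making relevant exposures common, but may then have to correlate treatments across much of the network.

Two strands of work bear on this problem. Minimax theory for network experiments optimizes the design and estimator together (Kandiros et al., 2026; Karwa & Airoldi, 2026). Anonymous (2027) adds a measurement budget and obtains the risk $B^{-1}+\Psi_c(G)$ on sparse networks. Its procedures select treatments and measurements jointly, and its practical method, `DS-CGD`, randomizes over a finite library of supports. A second strand asks how many distinct samples or assignments a design needs (Wynn, 1977; Kallus, 2021). The two strands meet in the following question:

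> *How much precision is lost when the measured units must be chosen independently of the treatment assignment?*

Let $R^\perp(m)$ be the minimax risk with $m$ blind measurements. Let $R^{\rm lib}(m)$ be the minimax risk when every outcome is measured and the assignment takes at most $m$ values. On every network,

$$R^\perp(m)\asymp R^{\rm lib}(m).\tag{1}$$

To see why, arrange an estimator's weights in a matrix, with a row for each assignment and a column for each potential outcome. A library samples rows, and a blind survey samples columns. The cost of either operation is governed by the same second moments of the weights.

**Contributions.** There are three.

1. **An equivalence of two resources.** We prove (1) and give a variational formula for both sides. One procedure can meet both restrictions at the same order of risk.
2. **The sharp price of blindness.** Over networks of degeneracy at most $k$, the worst ratio of blind to coordinated risk has order $k$ for Direct effects and $2^k$ for Global and spillover effects. We also find the worst-case Direct frontier when $k$ grows with $n$.
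3. **The frontier of a finite library.** We bound the risk of $K$ supports of size at most $B$ on every network, and determine its order on sparse networks.

Section 3 defines the protocols and Section 4 states the results. Section 5 describes the designs, and Section 6 gives extremal networks. Appendix A contains the proofs.

## 2 LITERATURE REVIEW

We use the exposure framework of Aronow & Samii (2017) and the conflict graph of Kandiros et al. (2024; 2026). Karwa & Airoldi (2026) study restricted classes of designs, including treatment budgets, with every unit's outcome observed. The closest work is Anonymous (2027), whose model we adopt. It chooses measurements from a realized compatible support, and it leaves the finite library without a risk guarantee. Theorem 2 attains its sparse-network rates under a more restrictive protocol, and Theorem 4 quantifies the cost of a library. Exponentially small exposure probabilities are familiar under Bernoulli assignment (Ugander et al., 2013). Our exponential lower bound holds for every assignment law.

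Wynn (1977) studies sampling plans with small support, Canetti et al. (1995) bound the randomness needed to estimate an average, and Kallus (2021) relates randomization to minimax variance. To our knowledge, no earlier work identifies the support size of a design with a blind measurement budget.

Several tools are borrowed. Lemma A.1 applies the Gaussian projection argument of Rietz (1974). Chen et al. (2020) use a related semidefinite relaxation for linear estimators. Lemma A.2 is a one-sided form of the barrier method of Batson et al. (2012), in the stable-rank setting of Cohen et al. (2016) and Friedland & Youssef (2016). Lemma A.4 adapts the conflict-resolution rule of Kandiros et al. (2024), as analyzed by Anonymous (2027). The chains and forks in Appendix A.6 follow the transitive and fraternal pairs of Nešetřil & Ossona de Mendez (2008). We prove each tool in the form needed.

## 3 PROBLEM SETUP

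Let $G$ be a known undirected network on $[n]$. Unit $i$ has neighborhood $N_i$, degree $d_i$, closed neighborhood $N_i^+$, and fixed potential outcomes $Y_i(z)$ for $z\in\{0,1\}^n$.

**Assumption 1 (Neighborhood interference).** *$Y_i(z)$ depends on $z$ only through $z_{N_i^+}$.*

**Target estimand.** Each unit has two distinct exposures $e_{i,0},e_{i,1}\in\{0,1\}^{N_i^+}$. A pair $v=(i,a)$ is an *event*, and $a$ is its *arm*. Put $x_{i,1}=Y_i(e_{i,1})$ and $x_{i,0}=-Y_i(e_{i,0})$. The target is $\tau(x)=n^{-1}\sum_vx_v$.

For a vector $b$ of length $\ell$, write $\|b\|_{(r)}=(\ell^{-1}\sum_j|b_j|^r)^{1/r}$, with the maximum norm at $r=\infty$. Fix $q\in[2,\infty]$, and set $s=1-1/q$ and $1/t=1-2/q$. The outcome class is

$$\mathcal X=\{x:\ \|(x_{i,a})_{i\le n}\|_{(q)}\le1\text{ for }a=0,1\}.$$

Outcomes at other exposures are unrestricted. An outcome scale $M$ would multiply every risk by $M^2$.

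**Homogeneous contrasts.** The *Direct* contrast gives the unit treatment $a$ in arm $a$ and leaves its neighbors untreated. A *Global-type* contrast gives every neighbor treatment $a$ and gives the unit a fixed treatment $c_a$. The choice $c_a=a$ is the Global effect. The choices $c_0=c_1$ are the spillover effects, for which we assume no isolated units.

**Exposure compatibility.** Two events *conflict* if they prescribe different treatments to some unit. The conflicts form a graph $H$ of maximum degree $\Delta_H$. A set of events is *compatible* if it is independent in $H$, or equivalently if one assignment realizes all of it.

**Design-based risk.** A procedure draws an assignment $Z$ and a measured set $\mathcal M\subseteq[n]$ before any outcome is seen. It reports a Borel function of $Z$, $\mathcal M$, and the measured outcomes. By Jensen's inequality, auxiliary randomness can be averaged out given $(Z,\mathcal M)$. Each quantity below is the infimum of worst-case mean squared error under the stated restriction.

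| Risk | Restriction |
|---|---|
| $R(B)$ | At most $B$ units are measured. |
| $R^\perp(B)$ | At most $B$ units are measured, and $\mathcal M$ is independent of $Z$. |
| $R^{\rm lib}(K,B)$ | At most $B$ units are measured, and $(Z,\mathcal M)$ takes at most $K$ values. |

We abbreviate $R^{\rm lib}(K)=R^{\rm lib}(K,n)$. Constants in $\lesssim$ and $\asymp$ are universal, and in particular do not depend on $q$. A subscript $k$ permits dependence on $k$.

**The coordinated benchmark.** A network has degeneracy at most $k$ if every nonempty subgraph has a vertex of degree at most $k$. Throughout, $k\ge1$. Define

$$
\begin{aligned}
\Psi_{\rm D}&=\min_{D\subseteq[n]}\Big\{(|D|/n)^{2s}+n^{-1}\big\|\big((d_i+1)^s\mathbf 1\{i\notin D\}\big)_i\big\|_{(t)}\Big\},\\
\Psi_{\rm G}&=\min\Big\{1,\ n^{-1}\big\|\big((d_i+1)^{2s}\big)_i\big\|_{(t)}\Big\},
\end{aligned}
$$

and let $\Psi_{\rm D}^0$ be the first expression evaluated at $D=\varnothing$. For $1\le B\le n$, Anonymous (2027, equation (6), Lemma D.1, Theorem 1, and Appendix D.6) proves

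$$B^{-1}\le R(B)\lesssim B^{-1}+\Delta_H/n\quad\text{on every network},\tag{2}$$

$$R(B)\asymp_kB^{-1}+\Psi_c\quad\text{when the degeneracy is at most }k.\tag{3}$$

Here $c={\rm D}$ for the Direct contrast and $c={\rm G}$ for Global-type contrasts. Requiring design unbiasedness replaces $\Psi_{\rm D}$ by $\Psi_{\rm D}^0$ and leaves $\Psi_{\rm G}$ unchanged.

## 4 MINIMAX RISK WITHOUT COORDINATION

We first treat arbitrary networks. We then compare blind and coordinated follow-up on sparse networks, and finally turn to libraries of small supports.

### 4.1 Minimax equivalence

A *weight vector* is a finitely valued random vector $C\in\mathbb R^{2n}$ whose support is always compatible. It defines the estimator $n^{-1}C^\top x$. With $\sigma_v=(\mathbb EC_v^2)^{1/2}$, its *error* and *load* are

$$\mathcal E(C)=\sup_{x\in\mathcal X}\mathbb E\{n^{-1}C^\top x-\tau(x)\}^2,\qquad \mathcal L(C)=\|\sigma\|_{(1/s)}^2.$$

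For $q=2$ and Horvitz–Thompson weights, the load is the average inverse inclusion probability.

**Theorem 1 (Assignments and blind measurements).** *For every network, contrast, $q\in[2,\infty]$, and integer $m\ge1$,*

$$R^\perp(m)\asymp R^{\rm lib}(m)\asymp\inf_C\Big\{\mathcal E(C)+\frac{\mathcal L(C)}m\Big\}.\tag{4}$$

*This order is attained by a blind procedure that uses at most $m$ assignments and at most $m$ measurements.*

Thus an experimenter limited to $m$ assignments can lower the minimax risk by only a constant factor by measuring everyone instead of $m$ blindly chosen units. An experimenter limited to $m$ blind measurements gains only a constant factor from having more than $m$ assignments.

### 4.2 The price of blindness on an observed network

**Theorem 2 (Direct and Global-type effects).** *If $G$ has degeneracy at most $k$ and $1\le B\le n$, then*

$$R^\perp(B)\lesssim k/B+\sqrt k\,R(n)\qquad\text{for the Direct contrast},\tag{5}$$

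$$R^\perp(B)\lesssim 2^k\{1/B+R(n)\}\qquad\text{for each Global-type contrast}.\tag{6}$$

*For every $k$ and $q$, taking the supremum over all such networks and budgets gives*

$$\sup_{G,B}\frac{R^\perp(B)}{R(B)}\asymp\begin{cases}k,&\text{Direct},\\ 2^k,&\text{Global-type}.\end{cases}\tag{7}$$

For fixed $k$, coordination is worth only a constant factor, however large the individual degrees are.

**Corollary 1 (Blind frontiers).** *If $G$ has degeneracy at most $k$ and $1\le m\le n$, then*

$$R^\perp(m)\asymp_kR^{\rm lib}(m)\asymp_km^{-1}+\Psi_c.$$

*Design-unbiased blind procedures attain the optimal unbiased orders $m^{-1}+\Psi^0_{\rm D}$ and $m^{-1}+\Psi_{\rm G}$.*

The saturation budget $B_\star=\Psi_c^{-1}$ therefore has a second meaning. It is the order of the number of assignments needed to reach the full-measurement minimax rate.

### 4.3 Network complexity and uniform consistency

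Let $\mathcal G(n,k)$ be the class of $n$-unit networks of degeneracy at most $k$. For the Direct contrast and $k<n$, Anonymous (2027, Theorem 2) shows that

$$\sup_{G\in\mathcal G(n,k)}R(B)\asymp B^{-1}+(k/n)^{2s/(1+s)}.\tag{8}$$

Blindness changes only the measurement term.

**Theorem 3 (Growing degeneracy).** *For the Direct contrast, $1\le k<n$, and $1\le B\le n$,*

$$\sup_{G\in\mathcal G(n,k)}R^\perp(B)\asymp\min\big\{1,\ k/B+(k/n)^{2s/(1+s)}\big\}.$$

Uniform consistency under blind follow-up is thus equivalent to $k=o(B)$. With coordination, it requires only $B\to\infty$ and $k=o(n)$.

### 4.4 Libraries of compatible supports

**Theorem 4 (Library frontier).** *For every network and contrast, $K\ge1$, and $1\le B\le n$,*

$$R(B)+\min\Big\{1,\frac n{KB}\Big\}\ \lesssim\ R^{\rm lib}(K,B)\ \lesssim\ \Big(1+\frac nK\Big)R(B).\tag{9}$$

*For Direct and Global-type contrasts on networks of degeneracy at most $k$,*

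$$R^{\rm lib}(K,B)\asymp_k\min\Big\{1,\ \frac1B+\frac n{KB}+\Psi_c\Big\}.\tag{10}$$

The lower bound applies to `DS-CGD`, whatever its library, mixture, and frozen predictions. A library of order $n/B$ supports may cover every event, yet its worst-case risk stays bounded away from zero. Attaining the rate $1/B$ as $B$ grows requires order $n$ supports. Conversely, $n$ supports always suffice for the minimax order.

## 5 BLIND SAMPLING AND ESTIMATION

Theorem 1 reduces design to finding weights with small error and small load. Given such weights $C$, the experimenter realizes their support. The survey team independently makes $m$ draws with replacement, choosing unit $i$ with probability $\nu_i\propto\sigma_{i,0}^{1/s}+\sigma_{i,1}^{1/s}$. If unit $i$ is drawn $m_i$ times, the analyst uses the Hansen–Hurwitz (1943) estimator

$$\widehat\tau=n^{-1}\widehat C^\top x,\qquad \widehat C_{i,a}=\frac{m_i}{m\nu_i}\,C_{i,a}.\tag{11}$$

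The weights used to prove (3) can have a large load. For the Global effect on a forest of stars with $d$ leaves each, they propose every event with probability of order $1/d$. Their load then has order $d$, although the degeneracy is one.

Our designs orient the network so that each unit has at most $k$ out-neighbors. For the Direct effect, events are proposed independently and yield to events of out-neighbors. For Global-type effects, every unit first flips a fair coin. An event becomes eligible when the coins of its unit and out-neighbors agree with its exposure. This step costs a factor of order $2^k$. Conflicts between eligible events are so rare that resolving them costs only a further constant.

## 6 EXAMPLES

Two networks of degeneracy at most $k$ attain the ratios in (7).

**Households.** Take disjoint cliques of size $k+1$. At most one member of each clique can realize the treated Direct exposure.

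**Clients and providers.** There are $k$ services with $L\ge2$ providers each. For every choice of one provider per service, add a client adjacent to those $k$ providers. Then $n=L^k+kL$. If a fraction $\gamma_j$ of the providers of service $j$ is treated, then

$$\prod_j\gamma_j\cdot\prod_j(1-\gamma_j)\le4^{-k}.\tag{12}$$

So under every assignment, one arm of a Global-type contrast is realized by at most a fraction $2^{-k}$ of the clients.

**Table 1: Minimax orders, proved in Appendix A.7.**

| Network | Contrast | Range | $R(B)$ | $R^\perp(B)$ and $R^{\rm lib}(B)$ |
|---|---|---|---|---|
| Households | Direct | $n\ge kB$ | $1/B$ | $\min\{1,k/B\}$ |
| Clients and providers | Global-type | $L\ge kB$ | $1/B$ | $\min\{1,2^k/B\}$ |

## 7 DISCUSSION AND CONCLUSION

In minimax terms, the number of assignments in a design and the size of a blind survey are the same resource. Coordination does not change the rate at bounded degeneracy. Its worst-case value grows linearly with degeneracy for Direct effects and exponentially for effects that change the neighbors' treatment.

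The constants are not optimized. Some parameters of our designs are derived from a near-minimax procedure, and we do not claim that they can be computed efficiently. The library upper bounds allow bias, since exact unbiasedness also requires the library to cover every event.

## A PROOFS OF THE MAIN RESULTS

**Notation.** Put $p=1/s\in[1,2]$ and $Q(C)=\mathbb E(C-\mathbf 1)(C-\mathbf 1)^\top$. Powers and quotients of vectors are coordinatewise, with $b^0=\mathbf 1$. We have $2/p=2s=1+1/t$, and $(2-p)t=p$ when $q>2$. For $\omega>0$, $b\ge0$, and $x\in\mathcal X$, these identities and Hölder's inequality give

$$\sum_vb_vx_v^2\le2n\|b\|_{(t)},\qquad \|b\|_{(p/2)}\le\|\omega\|_{(t)}\|b/\omega\|_{(1)},\qquad \|b^{2-p}\|_{(t)}=\|b\|_{(p)}^{2-p}.\tag{A.1}$$

Also, $\|\sigma\|_{(1)}^2\le\mathcal L(C)=\|\sigma^2\|_{(p/2)}\le\|\sigma^2\|_{(1)}$.

### A.1 Weights and sparsification

Let $\mathcal O(Z,\mathcal M)$ be the set of events realized by $Z$ whose units lie in $\mathcal M$.

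**Lemma A.1 (Reduction to weights).** *Suppose a procedure has worst-case risk $r<\infty$. Then there are a function $C=C(Z,\mathcal M)$ supported in $\mathcal O(Z,\mathcal M)$ and a vector $\omega$ such that*

$$Q(C)+I\preceq\operatorname{diag}(\omega),\qquad\|\omega\|_{(t)}\le6nr.$$

*In particular, $\omega\ge\mathbf 1$, $\mathbb EC_v^2\le2\omega_v$, and $\mathcal E(C)\le12r$.*

*Proof.* **Step 1. Separation.** Let $\mathcal A$ be the set of symmetric matrices that dominate $Q(C)$ for some such $C$. It is convex because $C\mapsto y^\top Q(C)y$ is convex for every $y$. Put

$$\kappa=\inf\{\|\omega\|_{(t)}:\operatorname{diag}(\omega)\in\mathcal A\}<\infty.$$

One of $C_{i,0},C_{i,1}$ is always zero. Hence the two diagonal entries of $Q(C)$ belonging to a unit sum to at least one, and $\kappa\ge1/2$.

Separate $\mathcal A$ from $\{\operatorname{diag}(\omega):\|\omega\|_{(t)}<\kappa\}$ by a nonzero symmetric matrix $\Sigma$. Since $\mathcal A$ is closed under adding positive semidefinite matrices, $\Sigma\succeq0$. Normalize it so that $\|(\Sigma_{vv})_v\|_{(q/2)}=1$. The exponents $t$ and $q/2$ are conjugate, so

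$$\operatorname{tr}(\Sigma Q(C))\ge2n\kappa\quad\text{for every such }C.$$

**Step 2. A hard prior.** Draw $\xi\sim N(0,\Sigma)$, set $X_v=(\Sigma_{vv}/2)^{1/2}\operatorname{sgn}(\xi_v)$, and set all nontarget outcomes to zero. Each arm has norm at most $2^{1/q-1/2}\le1$, so $X\in\mathcal X$.

Let $\Pi$ be the orthogonal projection in $L^2$ onto the span of the $\xi_v$. It maps any square-integrable function of $\xi_{\mathcal O}$ into the span of $\xi_{\mathcal O}$, because a linear form orthogonal to $\xi_{\mathcal O}$ is independent of $\xi_{\mathcal O}$. In particular, $\Pi X_v=\pi^{-1/2}\xi_v$.

For fixed $(Z,\mathcal M)$, the estimator is a finitely valued function of $\xi_{\mathcal O}$. Its projection is therefore $\pi^{-1/2}n^{-1}C^\top\xi$ with $C$ supported in $\mathcal O$. Projection cannot increase the $L^2$ norm of the estimation error, so

$$r\ge\frac{\operatorname{tr}(\Sigma Q(C))}{\pi n^2}\ge\frac{2\kappa}{\pi n}.$$

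Thus $\kappa<2nr$ and $1\le\pi nr$. Choose $\operatorname{diag}(\omega')\in\mathcal A$ with $\|\omega'\|_{(t)}\le2nr$, take a corresponding $C$, and put $\omega=\omega'+\mathbf 1$. The last claims follow from $C_v^2\le2(C_v-1)^2+2$ and (A.1). □

**Lemma A.2 (Sparsification).** *Let $\zeta$ be a finitely valued random vector with $\Sigma=\mathbb E\zeta\zeta^\top\ne0$. For every $K\ge1$ there are values $\zeta_1,\dots,\zeta_K$ of $\zeta$, possibly repeated, such that*

$$\frac1K\sum_{l=1}^K\zeta_l\zeta_l^\top\preceq2\Sigma+\frac{2\operatorname{tr}\Sigma}KI.$$

*Proof.* Put $P_j=2(\operatorname{tr}\Sigma)I+2j\Sigma-\sum_{l\le j}\zeta_l\zeta_l^\top$. We maintain $P_j\succ0$ and $\operatorname{tr}(\Sigma P_j^{-1})\le1/2$. Both hold at $j=0$.

Given $P_j$, let $W=(P_j+2\Sigma)^{-1}$, $\alpha=\operatorname{tr}(\Sigma W)$, and $\beta=\operatorname{tr}(\Sigma W\Sigma W)>0$. The identity

$$P_j^{-1}=W+2W\Sigma W+4W\Sigma P_j^{-1}\Sigma W$$

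gives $\alpha+2\beta\le1/2$. The variable $\zeta^\top W\zeta+\zeta^\top W\Sigma W\zeta/(2\beta)$ has mean $\alpha+1/2<1$. Choose a value $\zeta_{j+1}$ at which it is below one. Then $P_{j+1}=W^{-1}-\zeta_{j+1}\zeta_{j+1}^\top\succ0$, and the Sherman–Morrison formula gives

$$\operatorname{tr}(\Sigma P_{j+1}^{-1})=\alpha+\frac{\zeta_{j+1}^\top W\Sigma W\zeta_{j+1}}{1-\zeta_{j+1}^\top W\zeta_{j+1}}\le\alpha+2\beta\le\frac12.$$

The conclusion follows from $P_K\succ0$. □

### A.2 Proof of Theorem 1

Let $F_B(m)$ be the infimum of $\mathcal E(C)+\mathcal L(C)/m$ over weight vectors whose support has size at most $B$. The right side of (4) is $F_n(m)$. We prove $R^\perp(m)\asymp F_n(m)$ and

$$R^{\rm lib}(K,B)\asymp F_B(K).\tag{A.2}$$

**Step 1. Blind lower bound.** Apply Lemma A.1 to a blind procedure with budget $m$ and risk $r$. Put $\bar C=\mathbb E[C\mid Z]$. Its support is realized by $Z$, and $\mathcal E(\bar C)\le12r$ by Jensen's inequality.

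The weight $C_{i,a}$ vanishes unless $i\in\mathcal M$. Cauchy–Schwarz and independence give

$$\bar C_{i,a}^2\le\Pr(i\in\mathcal M)\,\mathbb E[C_{i,a}^2\mid Z].$$

Hence $\sum_v\mathbb E\bar C_v^2/\omega_v\le4m$, and (A.1) gives $\mathcal L(\bar C)\le12mr$. Thus $F_n(m)\le24r$.

**Step 2. Library lower bound.** Apply Lemma A.1 to a procedure of risk $r$ that is admissible for $R^{\rm lib}(K,B)$. The matrix $Q=Q(C)$ has rank at most $K$, and $\operatorname{diag}(\omega)^{-1/2}Q\operatorname{diag}(\omega)^{-1/2}\preceq I$. Taking the trace gives $\sum_vQ_{vv}/\omega_v\le K$.

Put $b_v=Q_{vv}^{1/2}$. By (A.1), $\|b\|_{(p)}^2\le3Kr$. Since $b_{i,0}+b_{i,1}\ge1$, we also have $\|b\|_{(p)}\ge1/2$. Therefore $\|\sigma\|_{(p)}\le1+\|b\|_{(p)}\le3\|b\|_{(p)}$, and

$$F_B(K)\le\mathcal E(C)+\mathcal L(C)/K\le39r.$$

**Step 3. Blind upper bound.** Given a weight vector $C$, choose $Z$ to realize its support and use (11). Units with $\nu_i=0$ get weight zero, and nothing is measured if $C\equiv0$. Conditional on $C$, the estimator has mean $n^{-1}C^\top x$.

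Only one arm per unit has nonzero weight, and $\nu_i\ge\sigma_{i,a}^p/(2n\|\sigma\|_{(p)}^p)$. By (A.1), the expected conditional variance is at most

$$\frac1{n^2m}\sum_{i,a}\frac{\sigma_{i,a}^2x_{i,a}^2}{\nu_i}\le\frac{2\|\sigma\|_{(p)}^p}{nm}\sum_v\sigma_v^{2-p}x_v^2\le\frac{4\mathcal L(C)}m.$$

For later use, $\mathbb E\{m_i/(m\nu_i)\}^2\le1+1/(m\nu_i)$ gives

$$(\mathbb E\widehat C_v^2)^{1/2}\le\sigma_v+(2n/m)^{1/2}\|\sigma\|_{(p)}^{p/2}\sigma_v^{1-p/2}.$$

Jensen's inequality gives $\|\sigma^{1-p/2}\|_{(p)}\le\|\sigma\|_{(p)}^{1-p/2}$. Consequently,

$$\mathcal E(\widehat C)\le\mathcal E(C)+\frac{4\mathcal L(C)}m,\qquad\mathcal L(\widehat C)\le\big(1+\sqrt{2n/m}\big)^2\mathcal L(C).\tag{A.3}$$

In particular, $R^\perp(m)\le4F_n(m)$. The estimator is unbiased whenever $\mathbb EC=\mathbf 1$.

**Step 4. Library upper bound.** Given $C$ with support size at most $B$, put $b=\mathbf 1+\sigma$ and $\zeta_v=(C_v-1)b_v^{p/2-1}$. Then $\mathbb E\sum_v\zeta_v^2\le2n\|b\|_{(p)}^p$. Lemma A.2 selects $K$ values of $C$ such that a uniform draw $C'$ from them satisfies

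$$Q(C')\preceq2Q(C)+\frac{4n\|b\|_{(p)}^p}K\operatorname{diag}(b^{2-p}).$$

By (A.1),

$$\mathcal E(C')\le2\mathcal E(C)+8\{1+\mathcal L(C)^{1/2}\}^2/K.$$

Evaluating the error at $x=\mathbf 1$ gives $2\le\mathcal E(C)^{1/2}+2\mathcal L(C)^{1/2}$. Hence $\mathcal E(C')\lesssim\mathcal E(C)+\mathcal L(C)/K$. For each selected value, fix an assignment realizing its support and measure the units of that support. This proves (A.2).

**Step 5. Both restrictions.** Take a near-optimal procedure with $m$ assignments that measures everyone. Step 2 gives weights $C(Z)$ with $\mathcal E(C)+\mathcal L(C)/m\lesssim R^{\rm lib}(m)$. Apply Step 3 with the same $Z$. □

### A.3 Scarce exposures

**Lemma A.3 (Scarcity).** *Let $W\subseteq[n]$ have size at least $n/2$, and let $\varepsilon>0$. Suppose every value of a weight vector $C$ has, for some arm $a$, at most $\varepsilon n$ nonzero coordinates in $W\times\{a\}$. Then*

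$$\mathcal E(C)+\mathcal L(C)/m\gtrsim\min\{1,1/(\varepsilon m)\}.$$

*Proof.* For some fixed arm $a$, the condition holds on a set $\Omega$ of probability at least $1/2$. By Markov's inequality, at most $n/4$ coordinates have $\sigma_v>8\mathcal L(C)^{1/2}$. Remove these from $W\times\{a\}$, and let $x$ be the indicator of the remainder. Then $x\in\mathcal X$ and $\tau(x)\ge1/4$. Cauchy–Schwarz gives

$$\mathbb E[\mathbf 1_\Omega(n^{-1}C^\top x)^2]\le\frac\varepsilon n\sum_v\sigma_v^2x_v\le64\varepsilon\mathcal L(C).$$

The triangle inequality in $L^2(\Omega)$ yields $1/(4\sqrt2)\le\mathcal E(C)^{1/2}+8\{\varepsilon\mathcal L(C)\}^{1/2}$. Thus $\mathcal E(C)+\varepsilon\mathcal L(C)\gtrsim1$, which implies the claim. □

### A.4 Compatible sampling and unit weights

**Lemma A.4 (Blocking).** *For each conflict within a set of events, declare that one endpoint blocks the other. Let $P(v)$ be the set of blockers of $v$. Suppose $\mu_v\ge2$ and $\sum_{w\in P(v)}1/\mu_w\le2$ for every $v$. Then there is a weight vector $A$ on this set with $\mathbb EA_v=1$ and $\mathbb EA_v^2\lesssim\mu_v$ such that, for every $y$,*

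$$\operatorname{Var}(A^\top y)\lesssim\sum_v\mu_vy_v^2+\sum_w\frac1{\mu_w}\Big(\sum_{v:\,w\in P(v)}|y_v|\Big)^2.\tag{A.4}$$

*Proof.* Propose each $v$ independently with probability $1/\mu_v$. Accept a proposed event if none of its blockers is proposed. Let $A_v$ be the acceptance indicator divided by its mean. The accepted set is compatible. Since $(1-1/\mu)^{-1}\le e^{2/\mu}$ for $\mu\ge2$, we have $\mathbb EA_v^2\le e^4\mu_v$.

For distinct nonconflicting $v,v'$,

$$0\le\operatorname{Cov}(A_v,A_{v'})=\prod_{w\in P(v)\cap P(v')}(1-1/\mu_w)^{-1}-1\le2e^4\sum_{w\in P(v)\cap P(v')}\frac1{\mu_w}.$$

These terms are bounded by the second sum in (A.4). Conflicting events have covariance $-1$ and contribute at most $2\sum_w|y_w|\sum_{v:\,w\in P(v)}|y_v|$. By the arithmetic–geometric mean inequality, this is at most the right side of (A.4). □

**Lemma A.5 (Unit weights).** *There are $D\subseteq[n]$ and $\lambda\in[1,\infty)^n$ with*

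$$(|D|/n)^{2s}\lesssim R(n),\qquad\|\lambda\|_{(t)}\lesssim nR(n),$$

*and the following property. If $W_0,W_1\subseteq[n]\setminus D$ and every event in $W_0\times\{0\}$ conflicts with every event in $W_1\times\{1\}$, then*

$$\Big(\sum_{i\in W_0}\frac1{\lambda_i}\Big)\Big(\sum_{i\in W_1}\frac1{\lambda_i}\Big)\le16.\tag{A.5}$$

*Proof.* Apply Lemma A.1 to a procedure of risk at most $2R(n)$. Set $\lambda_i=\omega_{i,0}+\omega_{i,1}$, so that $\|\lambda\|_{(t)}\le2\|\omega\|_{(t)}$. Let $D$ consist of the units having an event with $\mathbb EC_v<1/2$.

If $D$ is nonempty, let $x$ equal $(n/|D|)^{1/q}$ on one such event per unit of $D$, and zero elsewhere. The absolute bias at $x$ is at least $\frac12(|D|/n)^s$. This proves the bound on $|D|$.

Now put $\gamma_a=\sum_{i\in W_a}1/\lambda_i$ and $V_a=\sum_{i\in W_a}C_{i,a}/\lambda_i$. Then $\mathbb EV_a\ge\gamma_a/2$ and $\operatorname{Var}V_a\le\gamma_a$. Compatibility forces $V_0V_1=0$. Therefore

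$$\gamma_0\gamma_1/4\le\mathbb EV_0\,\mathbb EV_1=|\operatorname{Cov}(V_0,V_1)|\le(\gamma_0\gamma_1)^{1/2}.\qquad\square$$

**Orientation.** If $G$ has degeneracy at most $k$, repeated deletion of a vertex of degree at most $k$ gives an orientation with outdegree at most $k$. Write

$$O_i=\{i\}\cup\{j:i\to j\},\qquad J_j=\{i:j\in O_i\},\qquad u_j=|J_j|.$$

Each unit lies in at most $k+1$ of the sets $J_j$, so $\|u\|_{(1)}\le k+1$. Also $J_j\subseteq N_j^+$.

### A.5 The Direct design

**Step 1. A family of designs.** Fix $D\subseteq[n]$. Let $\alpha,\beta\in\mathbb R^n$ be positive off $D$ and zero on $D$, with

$$\sum_{i\in J_j\setminus D}1/\alpha_i\le\beta_j\qquad(j\notin D).\tag{A.6}$$

Direct conflicts join events of equal or adjacent units. Keep only the units outside $D$. If $i\to j$, let events of $j$ block conflicting events of $i$. Let $(i,1)$ block $(i,0)$. Set

$$\mu_{j,a}=2k+\min\{u_j,\beta_j\}.$$

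Each event has at most $2k+1$ blockers, so Lemma A.4 applies. Let $C$ be the resulting weights, extended by zero on $D$.

An event $w$ of unit $j$ blocks only events of units in $J_j\setminus D$. Apply Cauchy–Schwarz with weights $1$ or with weights $\alpha_i$, according to which term attains the minimum in $\mu_w$. Summing over the events blocked by $w$ gives

$$\frac1{\mu_w}\Big(\sum|x_{i,a}|\Big)^2\le2\sum(1+\alpha_i)x_{i,a}^2.$$

Hence $\operatorname{Var}(C^\top x)\lesssim\sum_{i,a}(k+\beta_i+k\alpha_i)x_{i,a}^2$. By Hölder's inequality, omitting $D$ creates bias at most $2(|D|/n)^s$. Finally, $\mathbb EC_{j,a}^2\lesssim k+u_j$. We obtain

$$\mathcal L(C)\lesssim k,\qquad\mathcal E(C)\lesssim\Big(\frac{|D|}n\Big)^{2s}+\frac{k+k\|\alpha\|_{(t)}+\|\beta\|_{(t)}}n.\tag{A.7}$$

**Step 2. Comparison with $R(n)$.** Take $D$ and $\lambda$ from Lemma A.5. For $j\notin D$, apply (A.5) with $W_0=J_j\setminus D$ and $W_1=\{j\}$. It shows that $\alpha_i=\lambda_i/\sqrt k$ and $\beta_j=16\sqrt k\,\lambda_j$, defined off $D$, satisfy (A.6). Thus $\mathcal E(C)\lesssim k/n+\sqrt k\,R(n)$. Together with (A.3) and $B\le n$, this proves (5).

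**Step 3. Unbiased weights.** Take $D=\varnothing$, $\alpha_i=\max_{j\in O_i}u_j^{1/q}$, and $\beta_j=u_j^s$. These satisfy (A.6). For finite $t$,

$$\sum_i\alpha_i^t\le\sum_ju_j^{1+t/q}=\sum_j\beta_j^t.$$

At $t=\infty$, the two vectors have the same maximum. Since $u_j\le d_j+1$, we obtain $\mathbb EC=\mathbf 1$, $\mathcal L(C)\lesssim k$, and $\mathcal E(C)\lesssim k\Psi^0_{\rm D}$.

**Step 4. A bound uniform over $\mathcal G(n,k)$.** Put $\eta=(n/k)^{1/(1+s)}\ge1$ and $D=\{j:u_j>k\eta\}$, so that $|D|\le2n/\eta$. Off $D$, take $\alpha_i=\eta^{1/q}$ and $\beta_j=u_j\eta^{-1/q}$. Then (A.6) holds, and

$$\|\beta\|_{(t)}\le\eta^{-1/q}(k\eta)^{2/q}(2k)^{1/t}\le2k\eta^{1/q}.$$

By (A.7),

$$\mathcal E(C)\lesssim\eta^{-2s}+(k/n)\eta^{1-s}=2(k/n)^{2s/(1+s)}.\tag{A.8}$$

### A.6 The Global-type design

We construct weights with

$$\mathbb EC=\mathbf 1,\qquad\mathcal L(C)\lesssim2^k,\qquad\mathcal E(C)\lesssim2^kR(n).\tag{A.9}$$

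Together with (A.3), this proves (6).

**Step 1. Neighborhood weights.** Take $D$ and $\lambda$ from Lemma A.5. Opposite-arm events of neighbors of $j$ conflict at $j$. Applying (A.5) with $W_0=W_1=N_j\setminus D$ gives $\sum_{i\in N_j\setminus D}1/\lambda_i\le4$.

Put $h_i=\lambda_i+|D|\,\mathbf 1\{i\in D\}$. The added vector has norm $n(|D|/n)^{2s}$, so

$$\sum_{i\in J_j}1/h_i\le6\quad\text{for every }j,\qquad\|h\|_{(t)}\lesssim nR(n).\tag{A.10}$$

We write $h_v=h_i$ for $v=(i,a)$.

For $b\ge0$, define $(Tb)_j=\max_{i\in J_j}b_i$. Since each unit lies in at most $k+1$ sets $J_j$, we have $\|Tb\|_{(r)}\le(k+1)\|b\|_{(r)}$ for $1\le r\le\infty$. By (A.10), $u\le6Th$. The vector $g=Tu$ therefore satisfies

$$g\ge u,\qquad\|g\|_{(1)}\le(k+1)^2,\qquad\|g\|_{(t)}\le6(k+1)^2\|h\|_{(t)}.\tag{A.11}$$

**Step 2. Eligibility.** Give every unit one public coin, and give unit $i$ another $k+1-|O_i|$ private coins. All coins are independent fair bits. Call $(i,a)$ *eligible* if the public coins on $O_i$ agree with $e_{i,a}$ and all private coins of $i$ equal $a$.

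Eligibility has probability $2^{-k-1}$. The two events of a unit are never both eligible, because $k\ge1$ of the coins involved must equal the arm. Put $U_v=2^{k+1}\mathbf 1\{v\text{ is eligible}\}$.

Consider events $v,w$ of distinct units $i,l$, and let $\ell=|O_i\cap O_l|$. If $\ell=0$, then $U_v$ and $U_w$ are independent. Otherwise $\mathbb EU_vU_w\in\{0,2^\ell\}$. In both cases, convexity gives

$$|\operatorname{Cov}(U_v,U_w)|\le2^\ell-1\le\frac{2^{k+1}}{k+1}\,\ell.$$

Covariances within a unit are at most $2^{k+1}$ in absolute value. Cauchy–Schwarz and (A.10) now give

$$\operatorname{Var}(U^\top x)\le2^{k+2}\sum_vx_v^2+\frac{2^{k+1}}{k+1}\sum_j\Big(\sum_{i\in J_j,\,a}|x_{i,a}|\Big)^2\lesssim2^k\sum_vh_vx_v^2.\tag{A.12}$$

**Step 3. Residual conflicts.** Call a conflict between $v=(i,a)$ and $w=(l,b)$ *residual* if both events can be eligible together. Then $i\ne l$, and the two exposures agree on $O_i\cap O_l$.

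We claim that $a\ne b$. If $a=b$, the exposures agree at common neighbors. A conflict then requires $i$ and $l$ to be adjacent and $c_a\ne a$. In that case the exposures disagree at both $i$ and $l$, one of which lies in $O_i\cap O_l$. This is a contradiction.

Since $a\ne b$, the units have no common out-neighbor. Hence $|O_i\cap O_l|\le1$, and

$$\Pr(w\text{ is eligible}\mid v\text{ is eligible})\le2^{-k}.\tag{A.13}$$

Call a residual conflict a *fork* if some $j$ satisfies $j\to i$ and $j\to l$. Otherwise, a coordinate $j$ at which the exposures disagree lies in exactly one of $O_i$ and $O_l$. If $j\in O_i$, then $j\to l$, and we call the conflict a *chain* from $v$ to $w$. The other case gives a chain from $w$ to $v$. Fix one direction if both are possible.

An event of unit $i$ belongs to at most $ku_i$ forks and starts at most $k(k+1)$ chains. Chains ending at an event of unit $l$ start at opposite-arm events of units in $\bigcup_{j\in J_l}J_j$. There are at most $u_lg_l\le g_l^2$ such starts. By (A.10), their values $1/h_v$ sum to at most $6u_l$.

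**Step 4. Resolving the conflicts.** Condition on the coins and keep only eligible events. Let $f_v$ count the remaining forks containing $v$, and let $o_v$ count the remaining chains starting at $v$. Let $\Gamma(w)$ be the set of starts of remaining chains that end at $w$. With an empty maximum equal to zero, set

$$\mu_w=2+f_w+\max_{v\in\Gamma(w)}o_v+\sum_{v\in\Gamma(w)}\frac1{h_v}.$$

The end of a chain blocks its start. In a fork, the event with larger $\mu$ blocks the other, with ties broken arbitrarily.

The fork blockers of $v$ have reciprocal sum at most $f_v/\mu_v\le1$. Each of its $o_v$ chain blockers has $\mu_w\ge o_v$, so their reciprocal sum is also at most one. Lemma A.4 therefore gives weights $A$ on the eligible events. Put $C_v=U_vA_v$ on those events and zero elsewhere. The support of $C$ is compatible, and $\mathbb E[C\mid\text{coins}]=U$. Hence $\mathbb EC=\mathbf 1$.

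Split the events blocked by $w$ into fork partners and chain starts. Cauchy–Schwarz gives

$$\frac1{\mu_w}\Big(\sum_{v:\,w\in P(v)}|y_v|\Big)^2\le2\sum_{v\text{ in a remaining fork with }w}y_v^2+2\sum_{v\in\Gamma(w)}h_vy_v^2.$$

Sum over $w$, take $y_v=U_vx_v$, and use $f_v\le\mu_v$. This yields

$$\operatorname{Var}(C^\top x\mid\text{coins})\lesssim\sum_{v\text{ eligible}}(\mu_v+o_vh_v)U_v^2x_v^2.\tag{A.14}$$

**Step 5. Averaging over the coins.** For $v=(i,a)$, inequality (A.13) and the counts in Step 3 give

$$
\begin{aligned}
\mathbb E[o_v\mid v\text{ eligible}]&\le2^{-k}k(k+1)\lesssim1,\\
\mathbb E[\mu_v\mid v\text{ eligible}]&\le2+2^{-k}(k+6)u_i+k(k+1)\min\{1,2^{-k}g_i^2\}\\
&\lesssim1+k^22^{-k/2}g_i.
\end{aligned}
$$

The minimum bounds the conditional probability that $\Gamma(v)$ is nonempty. The last line uses $\min\{1,z^2\}\le z$ for $z\ge0$.

Since $\mathbb EU_v^2=2^{k+1}$, Lemma A.4, (A.12), and (A.14) give

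$$\mathbb EC_{i,a}^2\lesssim2^k(1+k^22^{-k/2}g_i),\qquad\operatorname{Var}(C^\top x)\lesssim2^k\sum_{i,a}(h_i+k^22^{-k/2}g_i)x_{i,a}^2.$$

The sequence $k^2(k+1)^22^{-k/2}$ is bounded. Thus (A.1), (A.10), and (A.11) imply (A.9). □

### A.7 Proofs of Theorems 2 and 3 and Corollary 1

**Table 1.** For households, $\Delta_H\le2k+1$. For clients and providers, conflicting events belong to units within distance two, and every ball of radius two contains $O(kn/L)$ units. In the stated ranges, (2) therefore gives $R(B)\asymp1/B$ on both networks.

The blind upper bounds follow from (5), (6), $R(n)\le R(B)$, and the zero estimator, whose risk is at most four.

For the lower bounds, combine Theorem 1 with Lemma A.3. For households, take $W=[n]$ and $\varepsilon=1/(k+1)$. For clients and providers, let $W$ be the set of clients. It contains at least half the units because $L^{k-1}\ge k$, and (12) permits $\varepsilon=2^{-k}$.

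**Theorem 2.** Inequalities (5) and (6) were proved in Appendices A.5 and A.6. Since $R(B)\ge\max\{1/B,R(n)\}$, they give the upper bounds in (7). Table 1 at $B=k$ and at $B=2^k$ gives the lower bounds. □

**Corollary 1.** Combine $R^\perp(m)\ge R(m)$ with (3) and Theorems 1 and 2. For the unbiased statements, apply (A.3) to the weights in Step 3 of Appendix A.5 and to those in (A.9). □

**Theorem 3.** The upper bound follows from (A.3), (A.7), (A.8), and the zero estimator. The lower bound $(k/n)^{2s/(1+s)}$ follows from (8) and $R^\perp\ge R$.

For the other term, take $\lfloor n/(k+1)\rfloor$ disjoint cliques of size $k+1$ and leave the remaining units isolated. The cliques cover at least half the population. Lemma A.3, applied to their union with $\varepsilon=1/(k+1)$, and Theorem 1 give $R^\perp(B)\gtrsim\min\{1,k/B\}$. □

### A.8 Proof of Theorem 4

Clearly $R^{\rm lib}(K,B)\ge R(B)$. Every weight vector with support size at most $B$ satisfies Lemma A.3 with $W=[n]$ and $\varepsilon=B/n$. By (A.2), this proves the lower bound in (9).

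For the upper bound, apply Lemma A.1 to a budget-$B$ procedure of risk $r$. The resulting weights have support size at most $B$ and satisfy

$$\mathcal E(C)\le12r,\qquad\mathcal L(C)\le2\|\omega\|_{(1)}\le12nr.$$

Equation (A.2) now completes the proof of (9).

The lower bound in (10) follows from (9) and (3). For its upper bound, Appendices A.5 and A.6 provide weights with $\mathcal E(C)\lesssim_kR(n)$ and $\mathcal L(C)\lesssim_k1$. Apply (A.3) with $m=B$. The new weights have support size at most $B$, and

$$\mathcal E(\widehat C)\lesssim_kB^{-1}+\Psi_c,\qquad\mathcal L(\widehat C)\lesssim_kn/B.$$

Equation (A.2) and the zero estimator give (10). □
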